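# How Far Block-Averaged Free Energy Estimates Can Be Extrapolated

Claude

*Autonomous unpublished manuscript*

## Abstract

A free energy difference $\Delta F$ estimated from $n$ independent work values has an expected value $\Delta F_n\ge\Delta F$, and it has been proposed to remove the excess by extrapolating in $n$. We study how much any such procedure can achieve, for a fixed work distribution and large $N$. Suppose that $\Delta F_1,\dots,\Delta F_N$ are known to within $e^{-d}k_BT$, where $d\le N$, and put $H=Nd^2$. We give (i) a construction, for distributions with a positive density in the low-work tail, of a second distribution that fits the same data (exactly, if $d=N$) but has a larger free energy; (ii) a converse showing that the data control $\Delta F_n$ for $n$ up to order $H$, provided the Boltzmann factor has a moment of order above one and $d\ge C\log N$; (iii) for the same $d$ and Boltzmann-factor densities with tails comparable to $z^{-1-\alpha}$, $\alpha>1$, the exact order $H^{1-\alpha}$ of the error in the best upper bound on $\Delta F$; and (iv) the logarithmic asymptotics of that error for Gaussian work, when $d\ge\log^3N$. In the Lévy range $1<\alpha<2$, the first $N$ exact block averages bound $\Delta F$ as well as a single block average of size $N^3$, and no better, up to constant factors.

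## I. Introduction

Free energy differences are commonly computed from an exponential average of work values [1]. With finitely many values the result is biased, even when the sampling itself is perfect. Wood and coworkers [2] described this bias through the block average $\Delta F_n$, the mean of an estimate based on $n$ values. Jarzynski [1] noted that $\Delta F_n\ge\Delta F$. Zuckerman and Woolf [3] proved that $\Delta F_n$ decreases with $n$ and derived its asymptotic behavior. The bias is of order $1/n$ when the Boltzmann factor has enough moments, and of order $n^{1-\alpha}$ when it has a long tail with Lévy index $1<\alpha<2$.

The purpose of that analysis was to extrapolate the curve $\Delta F_n$ to $n=\infty$, as proposed in [4], and Ref. [3] ends by suggesting Padé approximants for the task. Ytreberg and Zuckerman [5] later reported six- to fifteen-fold savings from extrapolation in molecular test systems. Gore, Ritort and Bustamante [6] and Palassini and Ritort [7] corrected the bias using models of the work distribution. In machine learning the same sequence appears as the importance-weighted bound of Burda, Grosse and Salakhutdinov [8], and Nowozin [9] cancelled any fixed number of terms of its $1/n$ expansion with the jackknife.

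These studies analyze particular procedures. We ask instead how much information the numbers $\Delta F_1,\dots,\Delta F_N$ contain. What is the best upper bound on $\Delta F$ that follows from them, and how much of the rest of the curve do they determine? This differs from asking how many raw samples are needed to estimate $\Delta F$, a question treated by Chatterjee and Diaconis [10] and by Block and Shetty [11].

The closest mathematical results we know concern analytic continuation from inexact data [12–14]. Brown and Grabovsky [14], for example, showed that a completely monotone function known to precision $\epsilon$ on $[0,1]$ has a worst-case uncertainty of about $\epsilon^{(2/\pi)\arcsin(1/x)}$ at $x>1$. Its range can thus be stretched by a factor of order $\log(1/\epsilon)$. Such results do not settle our question, because block averages depend nonlinearly on the distribution and a competing curve must itself come from a work distribution. For long tails the stretching factor turns out to be $\log^2(1/\epsilon)$, until it saturates at $N^2$.

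Let the data have precision $e^{-d}k_BT$, with $d\le N$, and put $H=Nd^2$. This report contains

(i) a lower bound for every extrapolation procedure, in terms of the work density near $\Delta F-k_BT\log H$ and above;

(ii) an upper bound, for $d\ge C\log N$, which needs only a Boltzmann moment of order above one for the true distribution and no such assumption on its competitors;

(iii) the resulting error, of order $H^{1-\alpha}$, for power-law Boltzmann densities of any index $\alpha>1$, which becomes $N^{-3(\alpha-1)}$ for exact data;

(iv) the error $\exp[-(9+o(1))\log^2N/2s^2]$ for exact data from Gaussian work of width $s\,k_BT$.

The work distribution is held fixed throughout, and constants depend on it.

Several of the tools are standard. Laplace transforms were applied to moments of sample means by Lamkin and Tkocz [15], among others. Building indistinguishable distributions by duality with an approximation problem is the moment-matching method of statistics; see Wu and Yang [16]. The inequalities for polynomials and analytic functions that we use are classical [17,18].

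Section II sets up the problem. Section III constructs the indistinguishable distributions, and Sec. IV proves the converse. Section V evaluates both bounds for exponential and Gaussian work tails, and Sec. VI discusses the results.

## II. Block Averages as Data

Write $w=W/k_BT$ for the dimensionless work and $Z=e^{-w}$ for the Boltzmann factor. By a *law* we always mean a probability distribution $P$ of $Z$ on $(0,\infty)$ for which $\mu_P=\langle Z\rangle_P$ and $\langle|\log Z|\rangle_P$ are finite. Let $S_n$ be the sum of $n$ independent copies of $Z$, with $S_0=0$. In units of $k_BT$, the free energy and the block averages are

$$f(P)=-\log\mu_P,\qquad f_n(P)=-\langle\log(S_n/n)\rangle_P\ge f(P).\tag{2.1}$$

We denote the true law by $P$, and choose the zero of energy so that $\mu_P=1$ and $f(P)=0$.

Let $1\le d\le N$ be integers. A law $Q$ is *compatible* with $P$ if

$$|f_n(Q)-f_n(P)|\le e^{-d},\qquad n=1,\dots,N.\tag{2.2}$$

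The best upper bound on the free energy that follows from such data is the supremum of $f(Q)$ over compatible laws. We therefore define

$$\Gamma(N,d)=\sup_{Q\ \mathrm{compatible}}f(Q)-f(P),\qquad H=Nd^2.\tag{2.3}$$

We write $\Gamma_{\rm ex}(N)$ for the same supremum over laws whose first $N$ block averages equal those of $P$ exactly. Clearly $\Gamma_{\rm ex}(N)\le\Gamma(N,N)$. The bound of [1,3] gives $\Gamma_{\rm ex}(N)\le f_N(P)$.

Our calculations use the transform $\phi_P(t)=\langle e^{-tZ}\rangle_P$, for $\operatorname{Re}t\ge0$, and Frullani's integral

$$\log y=\int_0^\infty(e^{-t}-e^{-ty})\,\frac{dt}{t}.\tag{2.4}$$

The integrand has a fixed sign, so averaging gives

$$f_n(P)=\int_0^\infty\big(\phi_P(t)^n-e^{-nt}\big)\frac{dt}{t},\qquad \int_0^\infty\big|\phi_P(t)^n-e^{-nt}\big|\frac{dt}{t}\le\langle|\log(S_n/n)|\rangle_P.\tag{2.5}$$

These relations hold for every law.

Two classical results will be needed.

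*Markov's inequality* [17]. A real polynomial $q$ of degree at most $m$ satisfies $\max|q'|\le m^2\max|q|$ on $[-1,1]$. It follows that $|q|$ is at least half its maximum on an interval of length $1/(2m^2)$, and hence

$$\max_{[-1,1]}|q'|\le4m^4\int_{-1}^1|q|.\tag{2.6}$$

*The two-constants theorem* [18]. Let $F$ be analytic with $|F|\le1$ in a bounded domain, and let $|F|\le e^{-\Lambda}$ on a closed line segment in that domain, where $\Lambda\ge0$. Then $|F|\le e^{-c\Lambda}$ on any compact subset. The constant $c>0$ depends only on the domain, the segment and the subset.

Below, $C$ and $c$ denote positive constants whose values may change from line to line, and $\asymp$ means equality up to such constants.

## III. Indistinguishable Distributions: A Limit on Any Extrapolation

We first show that probability can be rearranged within the window $8N\le Z\le BH$ so that the free energy changes while the data do not.

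**Theorem 1.** *For every law $P$ with $\mu_P=1$ there is a constant $B$ with the following property. Let $1\le d\le N$, and suppose that the density of $w$ is at least $\tau>0$ on the interval*

$$-\log(BH)\le w\le-\log(8N).$$

*Then there is a compatible law $Q\le2P$, equal to $P$ outside this window, with*

$$f(Q)-f(P)\ge\tau H.\tag{3.1}$$

*If $d=N$, then $Q$ can be chosen so that $f_n(Q)=f_n(P)$ exactly for all $n\le N$.*

### A. The linearized problem

To first order, adding probability at $Z=y$ changes the mean in proportion to $y$. It changes $f_{i+1}$ in proportion to $\langle\log(y+S_i)\rangle$. We need to know that $d$ of the latter functions cannot imitate the former.

**Lemma 1.** *For each $\gamma>0$ there is a constant $B$ such that the following holds for all $1\le d\le N$. Take any law with mean at most $2$ and $\phi(1)\le1-\gamma$. Then every function*

$$\Phi(y)=\mathrm{const}+\sum_{i=0}^{d-1}p_i\,\langle\log(y+S_i)\rangle$$

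*with real coefficients satisfies*

$$\int_{8N}^{BH}|y-\Phi(y)|\,\frac{dy}{y}\ge H.\tag{3.2}$$

*Proof.* All constants in this proof depend only on $\gamma$.

*Step 1: an associated polynomial.* Put $p(u)=\sum p_iu^i$. The function $\Phi$ is analytic for $\operatorname{Re}y>0$, and

$$G(y)\equiv y\,\Phi'(y)=\sum_ip_i\Big\langle\frac{y}{y+S_i}\Big\rangle=y\int_0^\infty e^{-ty}p(\phi(t))\,dt.\tag{3.3}$$

In particular $|G(y)|\le\max_{[0,1]}|p|$ for $y>0$. Set $G(0)=0$.

Let $S_n'$ be an independent copy of $S_n$, with $n\ge1$. Exchangeability gives $\langle S_n'/(S_n'+S_i)\rangle=n/(n+i)$, so

$$\langle G(S_n')\rangle=n\int_0^1u^{n-1}p(u)\,du,$$

whatever the law. Now let $Y$ be the sum of a Poisson number of copies of $Z$, that number having mean $\lambda$. Summing over $n$ gives $\langle G(Y)\rangle=\lambda\int_0^1e^{-\lambda v}p(1-v)\,dv$.

Write $p(1-v)=\sum b_jv^j$, and define $g(x)=\sum j!\,b_jx^j$, a polynomial of degree less than $d$. Then

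$$g(1/\lambda)=\langle G(Y)\rangle+\lambda\int_1^\infty e^{-\lambda v}p(1-v)\,dv.\tag{3.4}$$

*Step 2: growth estimates.* For a constant $R\ge2$, chosen below, set

$$h=\frac1{RN},\qquad\beta=10\sqrt R,\qquad X=\max_{0\le x\le h}\frac{|g(x)|}{(1+Hx)^2}.$$

We use the Bernstein–Walsh argument with a weight. Every complex $x$ can be written as $x=-h(1-\omega)^2/(4\omega)$ with $0<|\omega|\le1$. On $|\omega|=1$ we have $x\in[0,h]$ and

$$|1+d(1-\omega)|^2\ge1+d^2|1-\omega|^2\ge1+Hx.$$

The function $\omega^dg(x)/[1+d(1-\omega)]^4$ is analytic on the closed unit disk, so its modulus there is at most $X$. Both $|1-\omega|$ and $\log(1/|\omega|)$ are at most $|1-\omega|/\sqrt{|\omega|}=2\sqrt{|x|/h}$. Therefore

$$|g(x)|\le Xe^{\beta\sqrt{H|x|}}\qquad(x\in\mathbb C).\tag{3.5}$$

For any $\Lambda>0$,

$$p(1-v)=\frac1{2\pi i}\oint_{|\lambda|=\Lambda}g(1/\lambda)\,e^{\lambda v}\,\frac{d\lambda}{\lambda},$$

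so $|p(1-v)|\le X\exp(\beta\sqrt{H/\Lambda}+\Lambda v)$ for $v\ge0$. Taking $\Lambda=N$ and using $d\le N$ gives

$$|p(1-v)|\le Xe^{(\beta+v)N}.\tag{3.6}$$

Taking instead $\Lambda=\operatorname{Re}y/4$, and using $1-\phi(t)\le2t$ in (3.3), gives

$$|\Phi'(y)|\le\frac{2X}{\operatorname{Re}y}\exp\Big(2\beta\sqrt{H/\operatorname{Re}y}\Big).\tag{3.7}$$

*Step 3: from $\Phi$ to its derivative.* For a constant $B_0\ge32$, chosen below, put $\|\Phi\|=\int_{8N}^{B_0H}|\Phi|\,dy/y$. Let $16N\le y_0\le B_0H/2$.

By (3.7), $|\Phi-\Phi(y_0)|\le2Xe^{3\beta\sqrt{H/y_0}}$ on the disk $|y-y_0|\le y_0/2$. On $[3y_0/4,5y_0/4]$, the Taylor polynomial of degree $m$ at $y_0$ therefore approximates $\Phi$ to within $2^{-m}$ times this bound. Applying (2.6) to that polynomial yields

$$|G(y_0)|\le Cm^4\Big(\|\Phi\|+X\,2^{-m}e^{3\beta\sqrt{H/y_0}}\Big).$$

Choose $m=\lceil C_1\sqrt{1+H/y_0}\,\rceil$, with $C_1$ large in terms of $\beta$. Then

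$$|G(y_0)|\le C(1+H/y_0)^2\|\Phi\|+X/8.\tag{3.8}$$

*Step 4: a bound on $X$.* We estimate (3.4) for $RN\le\lambda\le B_1H$, choosing $R$, $B_1$ and $B_0$ in that order.

Since $\langle e^{-Y}\rangle\le e^{-\gamma\lambda}$, the event $Y<\gamma\lambda/2$ has probability at most $e^{-\gamma\lambda/2}$. By (3.6), this event and the last integral in (3.4) together contribute at most

$$Xe^{(\beta+1-\gamma R/2)N}+2Xe^{(\beta+1-R)N}.$$

Because $\beta=10\sqrt R$, we can fix $R\ge32/\gamma$ so that this is at most $X/8$ for all $N$. Then fix $B_1\ge\max(R,8e^{2\beta})$.

The event $Y>B_0H/2$ has probability at most $4B_1/B_0$, since $\langle Y\rangle\le2\lambda$. On this event $|G(Y)|\le2e^{2\beta}X$, by (3.7). Fix $B_0$ so that its contribution is at most $X/8$.

All remaining values of $Y$ are covered by (3.8). Hence

$$|g(x)|\le C(1+Hx)^2\|\Phi\|+3X/8\qquad\text{for }\frac1{B_1H}\le x\le h.$$

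Cauchy's estimate and (3.5) give $|g'|\le HXe^{2\beta}$ on $[0,1/H]$. Thus $g$ varies by at most $X/8$ on $[0,1/(B_1H)]$. Together these bounds give $X\le C\|\Phi\|+X/2$, and so $X\le C\|\Phi\|$.

*Step 5: conclusion.* Suppose that (3.2) fails for some $B\ge B_0$. Then $\|\Phi\|\le(1+B_0)H$. By (3.7), $|\Phi'(y)|\le C_2H/y$ for $y\ge H$, where $C_2$ does not depend on $B$.

Take $B=\max(B_0,4C_2)$. The function $y-\Phi(y)$ then has slope at least $1/2$ on $[BH/2,BH]$. This interval alone contributes at least

$$\frac{(BH/2)^2}{8BH}=\frac{BH}{32}\ge H$$

to the integral in (3.2), which is a contradiction. ∎

### B. Matching the nonlinear averages

Lemma 1 is uniform in the law. We can therefore apply it again after each small change and follow the constraints over a finite distance.

*Proof of Theorem 1.* Put $\gamma=\langle(1-e^{-Z})\mathbf 1_{Z<8}\rangle_P$, which is positive because $\mu_P=1$. Take $B$ from Lemma 1 and let $J=[8N,BH]$. The hypothesis says that $P(dy)\ge\tau\,dy/y$ on $J$.

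Consider functions $u$ supported on $J$ with $|u(y)|\le\tau/y$ and $\int u=0$. Each gives a law $Q_u=P+u\,dy\le2P$ to which Lemma 1 applies. Because the dual of $L^1(J,dy/y)$ is $L^\infty(J)$, the Hahn–Banach theorem and (3.2) supply a function $q$ on $J$ with

$$|q(y)|\le\frac1y,\qquad\int q=0,\qquad\int y\,q(y)\,dy=-H,\qquad\int q(y)\,\langle\log(y+S_i)\rangle_{Q_u}dy=0\quad(i<d).\tag{3.9}$$

Let $\hat q(t)=\int e^{-ty}q(y)\,dy$. By (2.4), the derivative of $f_n$ at $Q_u$ in the direction $q$ is

$$-n\int q(y)\,\langle\log(y+S_{n-1})\rangle_{Q_u}dy=n\int_0^\infty\hat q(t)\,\phi_{Q_u}(t)^{n-1}\frac{dt}{t}.\tag{3.10}$$

This vanishes for $n\le d$. For $d<n\le N$ we may consequently subtract from $\phi^{n-1}$ its Taylor polynomial of degree $d-1$ about $\phi=1$. The remainder is at most $(2Nt)^d/d!$ in modulus. Thus (3.10) is bounded in modulus by

$$N\int_J\Big(\frac{2N}{y}\Big)^d\frac{dy}{y}\le N\,4^{-d}\,\frac{P(Z\ge8N)}{\tau}\le\frac{4^{-d}}{8\tau}.$$

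Start from $u=0$ and take $\ell$ steps. At each step add $(\tau/\ell)q$, where $q$ satisfies (3.9) for the current $u$. The constraints on $u$ hold throughout, and the final mean is $1-\tau H$.

Each $f_n(Q_u)$ is a polynomial functional of $u$. Its kernels are multiples of $\langle\log(y_1+\dots+y_j+S_{n-j})\rangle_P$, which are bounded on $J^j$. The error of linearization is therefore $O(\ell^{-2})$ per step, with $N$ fixed. After $\ell$ steps, $|f_n(Q_u)-f_n(P)|$ is $O(1/\ell)$ for $n\le d$, and at most $4^{-d}/8+O(1/\ell)$ for $n\le N$.

Let $\ell\to\infty$ along a subsequence for which the final functions $u$ converge weak-$*$ in $L^\infty(J)$. Their tensor powers then converge weak-$*$ as well, so the mean and each $f_n$ pass to the limit. The limiting law is compatible, matches $f_1,\dots,f_d$ exactly, and has $f(Q)=-\log(1-\tau H)\ge\tau H$. ∎

The laws $P$ and $Q$ coincide for $Z>BH$. Knowing the tail index and tail amplitude in advance therefore does not remove the ambiguity.

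## IV. The Reach of the Data: Bounds for All Compatible Distributions

We turn to the converse. Fix an integer $k\ge2$, and measure the weight of the tail beyond $x$ by

$$T_P(x)=\big\langle Z\,\min(1,Z/x)^{k-1}\big\rangle_P.\tag{4.1}$$

**Theorem 2.** *Suppose that $\mu_P=1$ and $\langle Z^{1+\varepsilon}\rangle_P<\infty$ for some $\varepsilon\in(0,1]$. There are positive constants $C_0,N_0,C,c$, depending only on $P$, $\varepsilon$ and $k$, with the following property. If $N\ge N_0$ and $C_0\log N\le d\le N$, then every compatible law $Q$ satisfies*

$$-C\,[T_P(H)+T_Q(H)]\le f(Q)-f(P)\le C\,T_P(H)\tag{4.2}$$

*and*

$$|f_n(Q)-f_n(P)|\le C\,T_P(n)\,e^{-c\sqrt{H/n}}\qquad(N\le n\le cH).\tag{4.3}$$

The proof continues the difference of the two curves to complex block sizes, almost as far as the negative real axis. The resulting opening angle of nearly $2\pi$ produces the square root in (4.3).

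Constants in this section never depend on $Q$, $N$, $d$, or the scale $M$ introduced below. Put $T=T_P$, $a=\varepsilon/4$ and $\eta=\phi_Q-\phi_P$. By (2.5), the function

$$D(\nu)=\int_0^\infty\big(\phi_Q(t)^\nu-\phi_P(t)^\nu\big)\frac{dt}{t},\qquad\operatorname{Re}\nu\ge1,\tag{4.4}$$

equals $f_n(Q)-f_n(P)$ at $\nu=n$.

The function $T(x)$ is nonincreasing and $x^{k-1}T(x)$ is nondecreasing; the same holds for $T_Q$. Also

$$c\,x^{1-k}\le T(x)\le Cx^{-4a}\quad(x\ge1),\qquad0\le f_n(P)\le Cn^{-4a}.\tag{4.5}$$

For the last bound, use $e^{-t}\le\phi_P(t)\le e^{-t}+Ct^{1+\varepsilon}$. On a small fixed interval $[0,t_1]$ this gives $\phi_P^n-e^{-nt}\le Cn\,t^{1+\varepsilon}e^{-nt/2}$. The rest of the integral (2.5) is exponentially small in $n$.

### A. Two preliminary estimates

Define

$$A(x)=x\int_0^\infty e^{-xt}\eta(t)\frac{dt}{t},\qquad V(x)=\sup_{|\theta|\le\pi/2}\ x\int_0^\infty e^{-xv}\,|\eta(ve^{i\theta})|\,\frac{dv}{v},$$

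$$E(x)=T(x)+\max_{1\le j\le k}|A(jx)|.$$

These are finite because both laws have finite means. The function $A$ will serve as a linear approximation to $D$. Since $Q$ is a positive measure, a few real values of $A$ control $\eta$ in every complex direction.

**Lemma 2.** *For $0<y\le x$,*

$$V(y)\le C(x/y)^{k-1}E(x),\qquad-CE(x)\le\mu_Q-1\le C\,[E(x)+T_Q(x)].\tag{4.6}$$

*Proof.* Write $\xi=Z/x$, and let $\mathcal L$ be the span of the functions $\log(1+\xi/j)$ for $j=1,\dots,k$. By (2.4),

$$A(jx)=jx\,\big[\langle\log(1+\xi/j)\rangle_P-\langle\log(1+\xi/j)\rangle_Q\big].$$

Each fixed $\ell\in\mathcal L$ therefore satisfies

$$x\,|\langle\ell\rangle_Q-\langle\ell\rangle_P|\le CE(x).\tag{4.7}$$

Partial fractions show that $\mathcal L$ contains

$$\Theta(\xi)=\int_0^\xi\frac{v^{k-1}\,dv}{(1+v)(2+v)\cdots(k+v)}.$$

This function is comparable to $\xi^k$ for $\xi\le1$ and to $\log(1+\xi)$ for $\xi\ge1$. Hence $x\langle\Theta\rangle_P\le CT(x)$, and (4.7) gives

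$$x\,(\langle\Theta\rangle_P+\langle\Theta\rangle_Q)\le CE(x).\tag{4.8}$$

The Vandermonde matrix $(j^{-i})_{i,j\le k}$ is invertible. So for $1\le i<k$ there is an $\ell_i\in\mathcal L$ with $\ell_i(\xi)=\xi^i+O(\xi^k)$ near zero. For $\operatorname{Re}\lambda\ge0$ and $|\lambda|=v$,

$$\Big|e^{-\lambda\xi}-1-\sum_{i=1}^{k-1}\frac{(-\lambda)^i}{i!}\ell_i(\xi)\Big|\le C(v+v^k)\,\Theta(\xi)+\mathbf 1_{\xi>1}\min(2,v\xi).$$

This follows from Taylor's theorem when $\xi\le1$, and from $|\ell_i|\le C\Theta$ when $\xi>1$.

Integrate the right side against $e^{-vy/x}\,dv/v$. Using $\min(2,v\xi)\le3(1-e^{-v\xi})$ and (2.4), the result is at most $C(x/y)^k\Theta(\xi)$. Now average over both laws, and apply (4.7) to each $\ell_i$ and (4.8) to the remainder. This proves the first inequality.

For the second, take $\ell=\ell_1-C\Theta$ with $C$ large. Then $0\le\xi-\ell(\xi)\le C'\xi\min(1,\xi)^{k-1}$. Averaging and using (4.7) gives both bounds on $\mu_Q$. ∎

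Since $|A|\le V$ and $V(x)/x$ is nonincreasing, Lemma 2 implies

$$V(y)+E(y)\le CE(x)\quad\text{whenever }y/x\text{ lies between fixed positive constants.}\tag{4.9}$$

The second estimate describes how smallness spreads in a region slightly narrower than a half-plane.

**Lemma 3.** *There are constants $b,c>0$ and $\kappa\ge2$, depending only on $a$, with the following property. For $0<\sigma\le1/\kappa$, let*

$$\Omega_\sigma=\Big\{\zeta=|\zeta|e^{i\theta}:\ 0<|\zeta|<2,\ |\theta|<\tfrac\pi2,\ \cos\theta>\max\big(b|\zeta|^a,(\sigma/|\zeta|)^a\big)\Big\}.$$

*Let $F$ be analytic with $|F|\le1$ on $\Omega_\sigma$, and let $|F|\le e^{-\Lambda}$ on $[1/2,1]$, where $\Lambda\ge0$. Then $|F(\zeta)|\le e^{-c\Lambda\zeta}$ for real $\zeta\in[\kappa\sigma,1]$.*

*Proof.* Put $s=\sin(\pi a/2)$ and $b=s/(4\pi)$, and consider the harmonic function

$$h(\zeta)=\operatorname{Re}\Big(\zeta+\frac{\zeta^{1+a}}{\pi}-\frac{4\sigma^a}{s}\,\zeta^{1-a}\Big).$$

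For $|\theta|\le\pi/2$ we have $\cos((1+a)\theta)\le\pi\cos\theta-s$ and $\cos((1-a)\theta)\ge s$. Thus, for $|\zeta|\le1$,

$$h(\zeta)/|\zeta|\le2\cos\theta-4b|\zeta|^a-4(\sigma/|\zeta|)^a.$$

It follows that the closure of $U=\{|\zeta|<1,\ \operatorname{Re}\zeta>0,\ h>0\}$ lies in $\Omega_\sigma$. Each boundary point of $U$ either has $h=0$ or lies on the arc $|\zeta|=1$, $\cos\theta\ge2b$.

If $\kappa$ is large, $\Omega_\sigma$ contains the fixed domain $1/4<|\zeta|<3/2$, $\cos\theta>3b/2$. The two-constants theorem in that domain gives $\log|F|\le-c_1\Lambda$ on the arc. Since $h\le2$ there, the maximum principle gives $\log|F|\le-c_1\Lambda h/2$ on the closure of $U$. Finally, $h(\zeta)\ge\zeta/2$ on $[\kappa\sigma,1]$ once $\kappa^a\ge8/s$. ∎

### B. Consequences of agreement up to a given block size

We argue by induction on an integer $M$ with $N\le M\le H$. The hypothesis is

$$|D(n)|\le n^{-2a}\qquad(n=1,\dots,M).\tag{4.10}$$

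It holds for $M=N$ because $d\ge\log N$. In this subsection and the next we assume (4.10) and take $N$ large.

*Concentration.* By (4.5) and (4.10), both laws have $|f_n|\le Cn^{-2a}$ for $n\le M$. Take either law and $n\le M/2$. If $X$ and $X'$ are independent copies of $\log(S_n/n)$, then

$$f_n-f_{2n}=\Big\langle\log\cosh\frac{X-X'}2\Big\rangle\ge\log\cosh\frac{\langle|X-X'|\rangle}2.$$

Since $\langle|X|\rangle\le|f_n|+\langle|X-X'|\rangle$, we obtain

$$\langle|\log(S_n/n)|\rangle\le Cn^{-a}\qquad(n\le M/2).\tag{4.11}$$

For $\operatorname{Re}t\ge0$ and $|t|\le1/n$, it follows that

$$|\phi(t)^n-e^{-nt}|\le\langle\min(2,|e^X-1|)\rangle\le Cn^{-a}.$$

Once $n$ exceeds a constant, $(e^t\phi(t))^n$ thus stays within $1/2$ of $1$ on this half-disk. We may then write $\phi=e^{-\psi}$, with $\psi$ continuous and $\psi(0)=0$, and obtain $|\psi(t)-t|\le Cn^{-1-a}$. Choosing $n=\lfloor\min(1/|t|,M/2)\rfloor$ gives, for a constant $r>0$ and both laws,

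$$|\psi(t)-t|\le C\big(|t|^{1+a}+M^{-1-a}\big)\qquad(\operatorname{Re}t\ge0,\ |t|\le r).\tag{4.12}$$

Decrease $r$ so that $|\psi|\le1$ on this half-disk and $\psi(t)\ge t/2-1/M$ on $[0,r]$. Then $|\psi_Q-\psi_P|\le C|\eta|$ on the half-disk.

By (2.5) and (4.11) with $n=1$, we have $\int_r^\infty\phi\,dt/t\le C$. Splitting the next integral at $t=r$, and using $\phi^x\le\phi(r)^{x-1}\phi$ beyond that point, we find

$$\int_{t_0}^\infty\phi(t)^x\frac{dt}{t}\le Ce^{-xt_0/2}\qquad(1/x\le t_0\le r,\ \ x\le2M).\tag{4.13}$$

*Linearization.* Let $1/r\le x\le2M$ and $0\le t\le r$. The mean value theorem gives $\phi_Q^x-\phi_P^x=x\eta\,e^{-(x-1)\psi_*}$, with $\psi_*$ between $\psi_P(t)$ and $\psi_Q(t)$. By (4.12),

$$|e^{-(x-1)\psi_*}-e^{-xt}|\le Cx^{-a}(1+xt)^2e^{-xt/2}\le Cx^{-a}e^{-xt/4}.$$

With (4.13), this yields $|D(x)-A(x)|\le Cx^{-a}V(x/4)+Ce^{-rx/2}$. Using (4.5) and (4.9), we conclude that

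$$|D(x)-A(x)|\le Cx^{-a}E(x)\qquad(1/r\le x\le2M).\tag{4.14}$$

*Interpolation between the data.* For $\operatorname{Re}\nu\ge1$ we have $|\phi_Q^\nu-\phi_P^\nu|\le|\nu||\eta|$. By (2.5) and (4.11), $D$ is therefore analytic for $\operatorname{Re}\nu>1$ and satisfies $|D(\nu)|\le C|\nu|$.

Set $\delta=1/(k\kappa^2)\le1/8$ and $m=\lfloor\delta d/4\rfloor$. For $x\in[\delta N,4\delta N]$, interpolate $D$ at the integers $\lfloor x\rfloor+1,\dots,\lfloor x\rfloor+m$, all of which are at most $N$. The $j$th Lagrange basis polynomial has modulus at most $\binom mj$ at $x$, so the interpolant has modulus at most $2^me^{-d}$. Cauchy's estimate on disks of radius $\delta N/2$ bounds the remainder by $CN\,m!\,(2/\delta N)^m\le CN2^{-m}$. Hence

$$|D(x)|\le CNe^{-cd}\qquad(\delta N\le x\le4\delta N).\tag{4.15}$$

### C. Continuation to complex block sizes

The integral (4.4) need not converge in the left half-plane. We truncate it at an endpoint that rotates against the block size. Let $\sigma=\sqrt{\delta N/M}\le1/\kappa$. For $\zeta\in\Omega_\sigma$, define

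$$\nu=\frac{\delta N}{\zeta^2},\qquad F(\zeta)=\int_0^{r_1\zeta}\big(e^{-\nu\psi_Q(t)}-e^{-\nu\psi_P(t)}\big)\frac{dt}{t}.\tag{4.16}$$

The path is a straight segment. The constant $r_1\le r/2$ is chosen so that $Cr_1^a\le b/2$, with $C$ as in (4.12). The function $F$ is analytic, as one sees by rescaling the path to $[0,1]$ and noting that $\psi(t)=O(|t|)$.

On $\Omega_\sigma$ we have $|\zeta|>\sigma$, so $|\nu|<M$. Along the path, $t=ve^{i\theta}$ and $\nu t=|\nu|ve^{-i\theta}$. Since $\cos\theta>b|\zeta|^a$, the estimate (4.12) gives, for both laws,

$$\operatorname{Re}[\nu\psi(t)]\ge\tfrac12|\nu|v\cos\theta-1.$$

Using Lemma 2, together with $M/|\nu|=(|\zeta|/\sigma)^2$ and $\cos\theta>\sigma/|\zeta|$, we find

$$|F(\zeta)|\le\frac{C}{\cos\theta}\,V\big(\tfrac12|\nu|\cos\theta\big)\le\frac{C}{\cos^k\theta}\Big(\frac M{|\nu|}\Big)^{k-1}E(M)\le C_3\Big(\frac{|\zeta|}\sigma\Big)^{3k}E(M).\tag{4.17}$$

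For real $\zeta\in(\sigma,1]$ the truncation is harmless, because (4.13) gives

$$|F(\zeta)-D(\nu)|\le Ce^{-r_1\delta N/2}.\tag{4.18}$$

By (4.15) and (4.18), $|F|\le CNe^{-cd}$ on $[1/2,1]$. Moreover $E(M)\ge T(M)\ge cN^{-3k}$, since $M\le N^3$. If $C_0$ is large enough, the function

$$\frac{F(\zeta)\,(\sigma/\zeta)^{3k}}{C_3E(M)}$$

therefore satisfies the hypotheses of Lemma 3 with $\Lambda=cd$.

Real block sizes $\nu\in[\delta M,k\delta M]$ correspond to

$$\kappa\sigma=\sqrt{N/(kM)}\le\zeta\le\sqrt{N/M}.$$

On this interval $\zeta/\sigma$ is bounded and $d\,\zeta\ge\sqrt{H/(kM)}$. The right side of (4.18) is at most $CE(M)e^{-cd}$. Lemma 3 thus gives

$$|D(x)|\le CE(M)\,e^{-c\sqrt{H/M}}\qquad(\delta M\le x\le k\delta M).\tag{4.19}$$

### D. Completion of the proof

Apply (4.14) and (4.19) at the points $x=j\delta M$, for $j=1,\dots,k$. With (4.9), they give

$$E(M)\le CE(\delta M)\le CT(M)+C\Big(e^{-c\sqrt{H/M}}+N^{-a}\Big)E(M).$$

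Choose a constant $c_2\in(0,1)$ so that, for large $N$, the coefficient of $E(M)$ on the right is at most $1/2$ whenever $M\le M_*\equiv\lfloor c_2H\rfloor$. Note that $M_*\ge N$ for large $N$. Then

$$E(M)\le CT(M).\tag{4.20}$$

By (4.14), (4.9) and (4.5), it follows that

$$|D(M+1)|\le CE(M)\le CM^{-4a}\le(M+1)^{-2a}$$

for large $N$. This advances the induction, with constants that do not depend on $M$. Hence (4.10)–(4.20) hold for all $N\le M\le M_*$.

Taking $x=M_*$ in (4.6) gives

$$-CT_P(H)\le\mu_Q-1\le C\,[T_P(H)+T_Q(H)].$$

Since $T_P(H)\to0$, this proves (4.2). For $N\le n\le\delta M_*$, taking $M=\lfloor n/\delta\rfloor$ in (4.19) and (4.20) proves (4.3). ∎

## V. Asymptotic Behavior of the Best Extrapolation

### A. Exponential work tails

An exponential tail in the work is a power-law tail in $Z$. In this case the two theorems match up to constants, whether or not the Boltzmann variance is finite.

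**Theorem 3.** *Let $P$ be a law with $\mu_P=1$ whose density is comparable to $z^{-1-\alpha}$ for large $z$, where $\alpha>1$. For $N\ge N_0$ and $C_0\log N\le d\le N$,*

$$\Gamma(N,d)\asymp(Nd^2)^{1-\alpha},\qquad\Gamma_{\rm ex}(N)\asymp N^{-3(\alpha-1)},\tag{5.1}$$

*with all constants depending only on $P$. If $1<\alpha<2$, then $\Gamma_{\rm ex}(N)\asymp f_{N^3}(P)-f(P)$. In that case, as $N\to\infty$ with $n\ge N$ and $d$ in the same range,*

$$\sup_{Q\ \mathrm{compatible}}\frac{|f_n(Q)-f_n(P)|}{f_n(P)-f(P)}\longrightarrow\begin{cases}0,&n/H\to0,\\ \infty,&n/H\to\infty.\end{cases}\tag{5.2}$$

*The same limits hold for exact data, with $H=N^3$.*

*Proof.* The density of $w$ at $w=-\log z$ is comparable to $z^{-\alpha}$, so Theorem 1 applies with $\tau=cH^{-\alpha}$. For any integer $k>\alpha$ we have $T_P(x)\le Cx^{1-\alpha}$. Theorem 2 then gives the matching upper bounds in (5.1).

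If $\alpha<2$, then $\phi_P(t)-e^{-t}\asymp t^\alpha$ for small $t$, and (2.5) gives $f_n(P)\asymp n^{1-\alpha}$, in agreement with [3]. The first limit in (5.2) now follows from (4.3). For the second, the law of Theorem 1 has $f_n(Q)\ge f(Q)\ge cH^{1-\alpha}$ for every $n$. ∎

A condition of the form $d\ge C_0\log N$ cannot be dropped from (5.1). Shifting every work value by $e^{-d}$ produces a compatible law, so $\Gamma(N,d)\ge e^{-d}$.

### B. Gaussian work

For Gaussian work, Theorem 2 applies with every $k$, so $\Gamma_{\rm ex}$ decays faster than any power of $N$. One further argument identifies the exponent.

**Theorem 4.** *Let $w$ be Gaussian with fixed standard deviation $s>0$. As $N\to\infty$ with $\log^3N\le d\le N$,*

$$\log\Gamma(N,d)\sim-\frac{\log^2(Nd^2)}{2s^2},\qquad\log\Gamma_{\rm ex}(N)\sim-\frac{9\log^2N}{2s^2}.\tag{5.3}$$

*Proof.* With our normalization, $w$ has mean $s^2/2$. The lower bounds follow from Theorem 1, with $\tau$ equal to the Gaussian density at $w=-\log(BH)$.

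For the upper bounds, let $Q$ be compatible. Put $m=\lceil\log^3N\rceil$ and $L=\lfloor H/m^4\rfloor$, and use Sec. IV with $k=2$ and $M=M_*$. By (2.2) and (4.3), for large $N$,

$$|D(i\ell)|\le2^{-m}\qquad(1\le i\le m,\ \ 1\le\ell\le L).\tag{5.4}$$

We first convert this into a bound on $\eta$. Fix an integer $\ell$ with $\ell_0\le\ell\le L$, where $\ell_0$ is a large constant. For $0<u<1$, let $t_P(u)$ solve $\phi_P(t)^\ell=u$, and define $t_Q(u)$ in the same way. Put $h(u)=\log[t_Q(u)/t_P(u)]$. Integrating over the region between the graphs of $\phi_P^\ell$ and $\phi_Q^\ell$, and using (2.5) and (4.11), gives

$$\int_0^1|h|\,du=\int_0^\infty|\phi_Q^\ell-\phi_P^\ell|\frac{dt}t\le C,\qquad i\int_0^1u^{i-1}h(u)\,du=D(i\ell).$$

By (5.4), the Cauchy transform $K(\omega)=\int_0^1h(u)\,du/(\omega-u)$ therefore has modulus at most $C2^{-m}$ for $|\omega|\ge2$.

For both laws, (4.12) gives $\ell\,\psi(\lambda/\ell)=\lambda+O(\ell^{-a})$ on the disk $|\lambda-2|<2$. By Rouché's theorem, these maps have analytic inverses, close to the identity, on the concentric disk of radius $3/2$. Thus $h$ is analytic and bounded by $C$ in a fixed complex neighborhood of $I=[e^{-3},e^{-1}]$.

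Push the path defining $K$ into the lower half of that neighborhood. This continues $K$ from the upper half-plane across $I$. The continuation is bounded by $C$ on a fixed domain containing $I$ and a segment in $|\omega|\ge2$. By the two-constants theorem, its modulus on $I$ is at most $Ce^{-c_3m}$ for some $c_3>0$. Its imaginary part there is $-\pi h$, so $h$ obeys the same bound.

If $3/2\le\ell t\le5/2$, then $u=\phi_P(t)^\ell$ lies in $I$, and $\phi_P(t)=\phi_Q(te^{h(u)})$. Since $|t\phi_Q'(t)|\le1$ for all $t>0$, we get $|\eta(t)|\le|h(u)|$. Letting $\ell$ vary gives

$$|\eta(t)|\le Ce^{-c_3m}\qquad(2/L\le t\le2/\ell_0).\tag{5.5}$$

Now put $j=\lfloor c_3m/2\rfloor$ and $\xi=1-e^{-2Z/L}$. The series for $-\log(1-\xi)$ shows that

$$0\le Z-\frac L2\sum_{i=1}^j\frac{\xi^i}i\le Z\xi^j.$$

For large $N$ we have $j\le L/\ell_0$. By the binomial theorem and (5.5), the averages of $\xi^i$ under the two laws then differ by at most $C2^ie^{-c_3m}$. Consequently

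$$1-\mu_Q\le\langle Z\,\mathbf 1_{Z>L}\rangle_P+(1-e^{-2})^j+CL\,2^je^{-c_3m}.$$

The last two terms are at most $e^{-c\log^3N}$. The first is the probability that a Gaussian variable of mean $s^2/2$ and variance $s^2$ exceeds $\log L$. Since $\log L\sim\log H\asymp\log N$, this proves (5.3). ∎

## VI. Summary and Discussion

For exponential work tails we have found, up to constant factors, how far the bound $\Delta F\le\Delta F_N$ of Refs. [1,3] can be improved by using all the preceding block averages. For Gaussian work we have found the answer to leading order in the logarithm. In both cases the controlling scale is $H=Nd^2$, within the stated ranges of $d$. The remaining error is set by work values near and below $\Delta F-k_BT\log H$.

In the long-tailed case of Ref. [3], exact data allow the error $N^{-(\alpha-1)}$ to be reduced to $N^{-3(\alpha-1)}$. No Padé scheme or other rule can certify a bound of smaller order, even if it is told the tail index and amplitude. The full gain also requires a number of digits proportional to $N$. When the precision is only a sufficiently high fixed power of $1/N$, the effective block size is of order $N\log^2N$.

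The results have three limitations. First, they are asymptotic for a fixed distribution, and for broad work distributions the threshold $N_0$ may be very large. Second, Theorem 2 shows what the data imply, but it does not supply an efficient algorithm for computing the optimal bound. Third, the data considered are the block averages alone, so Theorem 1 does not restrict procedures that use other features of the raw work values. The fluctuations $\sigma_n$ emphasized in [3] are one such feature, and we do not know how much they would enlarge $H$.

## References

[1] C. Jarzynski, Phys. Rev. Lett. **78**, 2690 (1997); Phys. Rev. E **56**, 5018 (1997).

[2] R. H. Wood, W. C. F. Mühlbauer, and P. T. Thompson, J. Phys. Chem. **95**, 6670 (1991).

[3] D. M. Zuckerman and T. B. Woolf, "Systematic finite-sampling inaccuracy in free energy differences and other nonlinear quantities," J. Stat. Phys. **114**, 1303 (2004); arXiv:physics/0208015.

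[4] D. M. Zuckerman and T. B. Woolf, Chem. Phys. Lett. **351**, 445 (2002).

[5] F. M. Ytreberg and D. M. Zuckerman, "Efficient use of non-equilibrium measurement to estimate free energy differences for molecular systems," arXiv:physics/0402065.

[6] J. Gore, F. Ritort, and C. Bustamante, Proc. Natl. Acad. Sci. USA **100**, 12564 (2003).

[7] M. Palassini and F. Ritort, Phys. Rev. Lett. **107**, 060601 (2011).

[8] Y. Burda, R. Grosse, and R. Salakhutdinov, "Importance weighted autoencoders," ICLR (2016).

[9] S. Nowozin, "Debiasing evidence approximations: on importance-weighted autoencoders and jackknife variational inference," ICLR (2018).

[10] S. Chatterjee and P. Diaconis, Ann. Appl. Probab. **28**, 1099 (2018).

[11] A. Block and A. Shetty, "Partition function estimation under bounded $f$-divergence," arXiv:2602.23535.

[12] L. N. Trefethen, "Quantifying the ill-conditioning of analytic continuation," arXiv:1908.11097.

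[13] Y. Grabovsky and N. Hovsepyan, "Optimal error estimates for analytic continuation in the upper half-plane," arXiv:1812.05715.

[14] H. J. Brown and Y. Grabovsky, "On feasibility of extrapolation of completely monotone functions," arXiv:2401.15178.

[15] P. Lamkin and T. Tkocz, "Log-concavity and log-convexity of moments of averages of i.i.d. random variables," arXiv:2001.06439.

[16] Y. Wu and P. Yang, "Chebyshev polynomials, moment matching, and optimal estimation of the unseen," Ann. Statist. **47**, 857 (2019).

[17] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities* (Springer, 1995).

[18] T. Ransford, *Potential Theory in the Complex Plane* (Cambridge University Press, 1995).
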